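# Optimal Regret for the Contextual Multi-armed Bandit with a Dominant Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the minimax regret, up to logarithmic factors, of the contextual multi-armed bandit with a dominant objective (CMAB-DO). Tekin and Turğay introduced this problem and proved $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ regret in both objectives, where $d$ is the context dimension and $\alpha$ is the Hölder exponent of the expected rewards. We propose the self-audited multi-armed bandit algorithm (SA-MAB). For $K$ arms and every fixed context sequence, its regret in each objective and its Pareto regret are $\tilde O(K^{\alpha/(2\alpha+d)}T^{(\alpha+d)/(2\alpha+d)})$. This matches the lower bound for a single objective, and it requires no gap, margin or trade-off assumption. We then show that the earlier exponent is optimal in two harder variants of the problem: when contexts can react to the learner's selections, and when gains in the non-dominant objective cannot offset losses. Finally, we show that sublinear regret in every objective is impossible with three objectives.

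**Index Terms**—Online learning, contextual MAB, multi-objective MAB, lexicographic optimality, minimax regret, Pareto regret.

## I. Introduction

Many sequential decision problems have a primary goal and a secondary one. A transmitter seeks throughput first and reliability second, and an advertiser seeks clicks first and low cost second. Tekin and Turğay [1] modeled such problems as CMAB-DO. In each round the learner sees a context, selects an arm and receives two noisy rewards. It competes with an oracle that maximizes the dominant expected reward and breaks ties by the non-dominant one. The pair of cumulative shortfalls against this oracle is called the 2D regret.

The main theorem of [1] states that the algorithm MOC-MAB has 2D regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$. With one objective, the optimal exponent is $(\alpha+d)/(2\alpha+d)$. MOC-MAB can be tuned to reach this smaller exponent in the dominant objective, but its bound in the other objective then becomes linear.

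The obstacle is the cost of exploration. Learning the dominant rewards to accuracy $\epsilon$ at all contexts takes about $\epsilon^{-2-d/\alpha}$ samples, and each sample can cost a constant in the non-dominant objective. Balancing this cost against $\epsilon T$ gives the exponent of [1].

We prove that both objectives can nevertheless be learned at the single-objective rate. For example, when $\alpha=d=1$ the regret drops from $\tilde O(T^{3/4})$ to $\tilde O(T^{2/3})$. Our algorithm maximizes a weighted sum of the two rewards, and measures its own dominant regret by auditing a few randomly chosen decisions. It doubles the weight of the dominant objective only after the audits certify a substantial loss in that objective. Such a loss is necessarily accompanied by a gain in the non-dominant objective, and this gain pays for the next stage of exploration.

The proof uses two features of the formulation in [1]: the regret is a signed sum, and it is evaluated on an arbitrary given sequence of contexts. We prove that both features are necessary. If either is dropped, no algorithm improves on the exponent of MOC-MAB. We also give a negative answer to the question in [1, Sec. VI-B] of whether sublinear regret extends to more than two objectives.

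Section II reviews earlier work, and Section III states the problem. SA-MAB is described in Section IV and analyzed in Section V. Lower bounds appear in Section VI, extensions in Section VII, and conclusions in Section VIII.

## II. Related Work

Table I compares our bound with the closest results.

**Table I.** Dependence of the regret bounds on $T$, without logarithmic factors. Here $d_z$ is a zooming dimension and $\lambda_0$ is a trade-off parameter.

| Work | Regret bound | Lexicographic | Contextual | Trade-off assumption |
|---|---|---|---|---|
| Contextual zooming [3] | $T^{(1+d_z)/(2+d_z)}$ | No | Yes | – |
| PF-LEX [9] | $T^{2/3}$ (priority-based) | Yes | No | No |
| Xue et al. [10], [11], two objectives | $(1+\lambda_0)T^{(1+d_z)/(2+d_z)}$ | Yes | No | Yes |
| MOC-MAB [1] | $T^{(2\alpha+d)/(3\alpha+d)}$ | Yes | Yes | No |
| SA-MAB (this paper) | $T^{(\alpha+d)/(2\alpha+d)}$ | Yes | Yes | No |

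### A. The Classical and the Contextual MAB

We use upper confidence bounds in the style of [5]. Contextual bandits with similarity information are studied in [2]–[4], where partitioning the context set is shown to give essentially optimal rates. Our partition, sample means and indices have the same form as those in [1].

### B. The Multi-objective MAB

Pareto regret and scalarized indices were studied in [7], and contextual Pareto regret in [1], [8]. A small Pareto regret does not imply a small 2D regret.

For lexicographic bandits without contexts, Hüyük and Tekin [9] prove upper and lower bounds of order $T^{2/3}$, up to logarithms. Their upper bound concerns a priority-based regret, which charges an arm only in the first objective where it is suboptimal.

Later work [10]–[13] obtains single-objective rates under a trade-off assumption. For two objectives, the assumption is that an arm's advantage over the optimal arm in objective 2 is at most $\lambda_0$ times its deficit in objective 1. The bounds grow with $\lambda_0$. The two-objective case with unknown $\lambda_0$ is also treated in [11], at a slower rate that still depends on $\lambda_0$.

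In CMAB-DO a finite $\lambda_0$ typically does not exist. The ratio is unbounded near a context where the two best arms cross in objective 1 while differing in objective 2. To our knowledge, the bound of [1] has remained the best one for CMAB-DO.

### C. Related Techniques

Sinha and Vaze [14] use a multiplier that grows exponentially with the cumulative constraint violation in online convex optimization. Our doubling rule is a discrete form of this idea. Their violations are observed, whereas our analogue of the violation is the learner's own regret, which is not observed.

Kong, Valiant and Brunskill [15] showed, for linear contextual bandits, that estimating the optimal value can be cheaper than learning a good policy. Taking many coarse measurements and few fine ones is familiar from multilevel Monte Carlo [16] and from Levin's work investment strategy [17]. Our audits apply this principle online, where a measurement can proceed only when a similar context returns.

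Our lower bound for reactive contexts uses moment-matching priors, following work on norm estimation [18] and positivity testing [19].

## III. Problem Description

### A. System Model

We use the model of [1]. The arm set $\mathcal A$ has $K\ge2$ elements, and the context set is $\mathcal X=[0,1]^d$ with $d\ge1$. In round $t$, the learner observes $x_t\in\mathcal X$, selects $a_t\in\mathcal A$ and receives
$$r^i_t=\mu^i_{a_t}(x_t)+\kappa^i_t,\qquad i\in\{1,2\}.$$
Objective 1 is dominant. The noise satisfies
$$\mathrm E\big[e^{\beta\kappa^i_t}\mid a_{1:t},x_{1:t},\kappa^1_{1:t-1},\kappa^2_{1:t-1}\big]\le e^{\beta^2/2}\quad\text{for all }\beta\in\mathbb R .$$

**Assumption 1.** For known $L>0$ and $0<\alpha\le1$, we have $|\mu^i_a(x)-\mu^i_a(x')|\le L\|x-x'\|^\alpha$ for all $i,a,x,x'$.

The sequence $x_1,\dots,x_T$ is arbitrary and unknown to the learner, and it is fixed before play starts. The expected regret calculation in [1] treats it in the same way. By conditioning, our results also cover any context process that is independent of the noise and of the learner's randomization. Contexts that react to the learner are considered in Section VI.

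Let $C:=\max_{i,a,b,x}|\mu^i_a(x)-\mu^i_b(x)|$. The learner does not need to know $C$.

### B. Definitions of the 2D Regret and the Pareto Regret

An optimal arm $a^*(x)$ maximizes $\mu^2_a(x)$ among the maximizers of $\mu^1_a(x)$. Define
$$\Delta^i_t:=\mu^i_{a^*(x_t)}(x_t)-\mu^i_{a_t}(x_t),\qquad \mathrm{Reg}^i(T):=\sum_{t=1}^T\Delta^i_t .$$
The 2D regret is $(\mathrm{Reg}^1(T),\mathrm{Reg}^2(T))$. Note that $0\le\Delta^1_t\le C$, while $\Delta^2_t\in[-C,C]$ can be negative.

The Pareto gap of arm $a$ at $x$ is the infimum of the numbers $z\ge0$ for which no arm Pareto dominates $(\mu^1_a(x)+z,\mu^2_a(x)+z)$. The Pareto regret $\mathrm{PR}(T)$ is the sum of the Pareto gaps of the selected arms.

## IV. The Learning Algorithm

SA-MAB splits $\mathcal X$ into $M:=m^d$ cubes of side $1/m$, called cells, with boundaries assigned by a fixed rule. Let $p_t$ be the cell of $x_t$. Within a cell, each expected reward varies by at most $v:=Ld^{\alpha/2}m^{-\alpha}$. For a confidence level $\delta\in(0,1)$, set
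$$A:=\log\frac{7KMT^2}{\delta},\qquad W:=4\sqrt{2AKMT}+2vT,\qquad \epsilon:=\frac WT,\qquad h:=\frac WA. \tag{1}$$
The quantity $W$ is the usual regret bound for a single objective on this partition.

For each arm $a$ and cell $p$, the algorithm stores the number of selections $N_{a,p}$ and the sample means $\hat\mu^1_{a,p},\hat\mu^2_{a,p}$. These statistics are never reset. When $N_{a,p}\ge1$, the uncertainty level and the indices are
$$u_{a,p}:=\sqrt{2A/N_{a,p}},\qquad g^i_{a,p}:=\hat\mu^i_{a,p}+u_{a,p}.$$

The algorithm also stores a weight $\lambda$ and a counter $H$, both shared by all cells. Each cell holds at most one open *audit*. An audit is a pair $(b,\xi)$, and its purpose is to test whether selecting arm $b$ lost at least $\xi$ in the dominant objective.

---

**Algorithm 1: SA-MAB**

Input: $T,d,L,\alpha,m,\delta$. Initially $\lambda=1$, $H=0$, all $N_{a,p}=0$, and no audit is open. Ties are broken by a fixed rule.

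For $t=1,\dots,T$, with $p=p_t$:

1. If $p$ has an open audit or $\min_aN_{a,p}=0$, the round is *forced*. Select $a_t\in\arg\min_aN_{a,p}$.
2. Otherwise the round is *regular*. Select $a_t\in\arg\max_a\,(\lambda g^1_{a,p}+g^2_{a,p})$.
3. Draw $\xi_t$ uniformly from $(0,h]$, independently of the past. If the round is regular and $\xi_t\ge\epsilon$, open the audit $(a_t,\xi_t)$ in $p$.
4. Observe the rewards, and update $N_{a_t,p}$, $\hat\mu^1_{a_t,p}$ and $\hat\mu^2_{a_t,p}$.
5. If $p$ has an open audit $(b,\xi)$ and $\min_aN_{a,p}\ge32A/\xi^2$, close the audit. If it is closed and
$$\max_a\hat\mu^1_{a,p}-\hat\mu^1_{b,p}\ge\tfrac32\xi+2v, \tag{2}$$
call it a *hit* and increase $H$ by one.
6. If $H\ge5A$, double $\lambda$, set $H=0$ and cancel all open audits.

---

A *phase* is a maximal interval of rounds played with the same weight. Phase $j\ge0$ has weight $2^j$. A phase is *completed* if the weight is doubled at the end of its last round.

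The threshold $\xi_t$ is uniform so that a decision with loss $\Delta$ produces a hit with probability of order $\Delta/h$. Thus $hH$ tracks the dominant regret of the current phase. Expensive audits, which have small $\xi_t$, are rare.

**Remark 1.** A round takes $O(d+K)$ operations, plus $O(M)$ when the weight doubles. The memory requirement is $O(KM)$.

## V. Regret Analysis

We begin with some notation. Let $I_t$ be the indicator that round $t$ is regular. In a regular round, let $w_t:=2(u_{a_t,p_t}+v)$, evaluated before the update. In a forced round, let $w_t:=0$. For a set of rounds $S$, write
$$R^i(S):=\sum_{t\in S}I_t\Delta^i_t .$$

For $s\le t$, define
$$k_{s,t}:=\big|\{l\in\{s,\dots,t\}:p_l=p_s\}\big|,\qquad \rho_{s,t}:=\sqrt{32AK/k_{s,t}} .$$
As shown below, an audit opened in round $s$ has enough time to finish by round $t$ if its threshold is at least $\rho_{s,t}$. The numbers $\rho_{s,t}$ are deterministic because the contexts are fixed. This is the only use of that assumption.

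Define the following random variables, all with values in $[0,1]$:
$$
\begin{aligned}
X_s&:=I_s\,\mathbf 1\{\xi_s\le\Delta^1_s\},\\
Y_{s,t}&:=I_s\,\mathbf 1\{\max(\epsilon,\rho_{s,t})\le\xi_s\le\Delta^1_s/2-2v\},\\
Z_s&:=(\epsilon/\xi_s)^2\,\mathbf 1\{\xi_s\ge\epsilon\}.
\end{aligned}
$$
Let $G$ be the event that the following four statements hold.

**(G1)** At all times, $|\hat\mu^i_{a,p}-\mu^i_a(x)|\le u_{a,p}+v$ for all $i$, all $(a,p)$ with $N_{a,p}\ge1$, and all $x\in p$.

**(G2)** For every interval $S=\{t_0,\dots,t\}\subseteq\{1,\dots,T\}$,
$$\sum_{s\in S}X_s\le 2R^1(S)/h+A.$$

**(G3)** For every such interval,
$$\sum_{s\in S}I_s\big(\min(\Delta^1_s/2,h)-2v-\epsilon-\rho_{s,t}\big)\le2h\Big(A+\sum_{s\in S}Y_{s,t}\Big).$$

**(G4)** $\sum_{s=1}^TZ_s\le3A$.

**Lemma 1.** $\Pr(G)\ge1-\delta$.

*Proof.* See Appendix A. ∎

The next lemma bounds two sums. The first is the usual sum of confidence widths. The second is a similar sum taken backwards in time, and it controls the regret that unfinished audits can hide.

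**Lemma 2.** We have $\sum_{t=1}^Tw_t\le W$. Moreover, for every $t\le T$,
$$\sum_{s=1}^t(2v+\epsilon+\rho_{s,t})\le3W.$$

*Proof.* Let $n_{a,p}$ be the final value of $N_{a,p}$. In the regular rounds that select $a$ in $p$, the counter takes distinct values in $\{1,\dots,n_{a,p}\}$. Using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and the Cauchy–Schwarz inequality,
$$\sum_tw_t\le4\sqrt{2A}\sum_{a,p}\sqrt{n_{a,p}}+2vT\le4\sqrt{2AKMT}+2vT=W.$$

Now fix $t$, and let $n_p$ be the number of visits to $p$ by round $t$. As $s$ ranges over these visits, $k_{s,t}$ takes each value in $\{1,\dots,n_p\}$ once. Hence
$$\sum_{s\le t}\rho_{s,t}\le2\sqrt{32AK}\sum_p\sqrt{n_p}\le8\sqrt{2AKMT}.$$
Adding $2vT$ gives at most $2W$, and $\epsilon T=W$. ∎

The following lemma links the regrets in the two objectives.

**Lemma 3.** On $G$, in every regular round $t$ played with weight $\lambda$,
$$\lambda\Delta^1_t+\Delta^2_t\le(\lambda+1)w_t .$$

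*Proof.* Write $a^*=a^*(x_t)$ and $p=p_t$. We apply (G1), then the selection rule, and then (G1) again:
$$
\begin{aligned}
\lambda\mu^1_{a^*}(x_t)+\mu^2_{a^*}(x_t)
&\le\lambda g^1_{a^*,p}+g^2_{a^*,p}+(\lambda+1)v\\
&\le\lambda g^1_{a_t,p}+g^2_{a_t,p}+(\lambda+1)v\\
&\le\lambda\mu^1_{a_t}(x_t)+\mu^2_{a_t}(x_t)+(\lambda+1)(2u_{a_t,p}+2v).\qquad∎
\end{aligned}
$$

Next, we describe the duration and the outcome of an audit.

**Lemma 4.** Consider an audit opened in round $s$.

(i) It causes fewer than $32AK/\xi_s^2$ forced rounds. If it is still open at the end of round $t\ge s$, then $\xi_s<\rho_{s,t}$.

(ii) Suppose that $G$ holds and the audit is closed in step 5. If it is a hit, then $\Delta^1_s\ge\xi_s$. If $\Delta^1_s\ge2\xi_s+4v$, then it is a hit.

*Proof.* (i) Put $n:=32A/\xi_s^2$ and $p:=p_s$. Call $\sum_a\max(\lceil n\rceil-N_{a,p},0)$ the deficit. The audit closes when the deficit is zero. Since round $s$ is regular, every arm has already been sampled in $p$. The deficit at the end of round $s$ is therefore at most $K(\lceil n\rceil-1)<Kn$.

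While the audit is open, each later visit to $p$ selects a least sampled arm and lowers the deficit by one. This proves the first claim. If the audit is open at the end of round $t$, then $k_{s,t}-1$ such visits have occurred and the deficit is still at least one. Thus $k_{s,t}<Kn$, which is equivalent to $\xi_s<\rho_{s,t}$.

(ii) When the audit closes, $u_{a,p}\le\xi_s/4$ for every arm. By (G1) with $x=x_s$, the left side of (2) differs from $\Delta^1_s$ by at most $\xi_s/2+2v$. Both claims follow. ∎

This gives a bound on the total number of forced rounds.

**Lemma 5.** On $G$, there are at most $F:=KM+3AT/M$ forced rounds.

*Proof.* A forced round with no open audit in its cell samples a new arm–cell pair, so there are at most $KM$ such rounds. By Lemma 4(i), (G4) and $W^2\ge32AKMT$, the number of other forced rounds is at most
$$\frac{32AK}{\epsilon^2}\sum_sZ_s\le\frac{96A^2KT^2}{W^2}\le\frac{3AT}{M}.\qquad∎$$

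The next lemma is the main step. It shows that a phase ends when its dominant regret is of order $W$.

**Lemma 6.** On $G$, the following hold.

(i) Every completed phase $S$ satisfies $R^1(S)\ge2W$.

(ii) Every phase $S$ satisfies $R^1(S)\le30W+16CA$.

*Proof.* (i) Audits are cancelled between phases, so every hit in $S$ comes from an audit opened in $S$. By Lemma 4(ii) and (G2),
$$5A\le\sum_{s\in S}X_s\le2R^1(S)/h+A .$$
Hence $R^1(S)\ge2Ah=2W$.

(ii) Let $S'$ be $S$ without its last round. If $S'$ is empty, then $R^1(S)\le C$ and the claim holds because $A\ge1$. Otherwise write $S'=\{t_0,\dots,t\}$. No audit is cancelled during $S'$, and $H<5A$ at the end of round $t$.

Suppose that $s\in S'$ and $Y_{s,t}=1$. An audit was opened in round $s$, since that round is regular and $\xi_s\ge\epsilon$. It was closed by the end of round $t$ by Lemma 4(i), and it was a hit by Lemma 4(ii). Therefore $\sum_{s\in S'}Y_{s,t}<5A$.

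Now (G3) and Lemma 2 give
$$\sum_{s\in S'}I_s\min(\Delta^1_s/2,h)\le12Ah+3W=15W .$$
Every $z\in[0,C]$ satisfies $z\le(2+C/h)\min(z/2,h)$. It follows that $R^1(S')\le30W+15CA$. The last round adds at most $C\le CA$. ∎

It remains to count the phases.

**Lemma 7.** On $G$, there are at most $J:=2+\log_2(1+CT/W)$ phases.

*Proof.* Let $S$ be a completed phase with weight $\lambda$. By Lemmas 6(i), 3 and 2,
$$2\lambda W\le\lambda R^1(S)\le(\lambda+1)W-R^2(S)\le(\lambda+1)W+CT .$$
Thus $\lambda\le1+CT/W$, and at most $1+\log_2(1+CT/W)$ phases are completed. At most one phase is not completed. ∎

We now combine the lemmas into a high probability bound.

**Theorem 1.** Fix any context sequence, any integer $m\ge1$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, SA-MAB satisfies, for all $t\le T$,
$$
\begin{aligned}
\mathrm{Reg}^1(t)&\le(30W+16CA)\Big(2+\log_2\Big(1+\frac{CT}{W}\Big)\Big)+C\Big(KM+\frac{3AT}M\Big),\\
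\mathrm{Reg}^2(t)&\le2W+C\Big(KM+\frac{3AT}M\Big),
\end{aligned}
$$
where $A$ and $W$ are given in (1).

*Proof.* We work on $G$. By Lemma 5, the forced rounds contribute at most $CF$ to each regret. The first bound then follows from Lemmas 6(ii) and 7, since $\Delta^1_s\ge0$.

For the second bound, suppose that round $t$ lies in phase $j$. Let $S_l$ be the set of rounds of phase $l$ up to time $t$. By Lemmas 3 and 2,
$$\sum_{l=0}^jR^2(S_l)\le\sum_{l=0}^j\Big((2^l+1)\sum_{s\in S_l}w_s-2^lR^1(S_l)\Big)\le(2^j+1)W-\sum_{l=0}^j2^lR^1(S_l). \tag{3}$$
Every $R^1(S_l)$ is nonnegative. If $j=0$, the right side of (3) is at most $2W$. If $j\ge1$, then phase $j-1$ is completed, and Lemma 6(i) gives $2^{j-1}R^1(S_{j-1})\ge2^jW$. The right side of (3) is then at most $W$. ∎

Our main result follows by choosing the partition that is optimal for a single objective. Let
$$\Gamma_T:=K^{\frac{\alpha}{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}} .$$

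**Theorem 2.** Let $T\ge K$, and run SA-MAB with $m=\lceil(T/K)^{1/(2\alpha+d)}\rceil$ and $\delta=1/T$. For every context sequence,
$$\mathrm E[\mathrm{Reg}^1(T)]=O\big(\Gamma_T\log^{3/2}T\big),\qquad \mathrm E[\mathrm{Reg}^2(T)]=O\big(\Gamma_T\log T\big).$$
The constants depend only on $L$, $d$ and $C$. With probability at least $1-1/T$, the same bounds hold for $\mathrm{Reg}^1(t)$ and $\mathrm{Reg}^2(t)$ at all $t\le T$.

*Proof.* Put $\eta:=(K/T)^{\alpha/(2\alpha+d)}\le1$. Then $\Gamma_T=\eta T$, $K=\eta^{2+d/\alpha}T$ and $\eta^{-1/\alpha}\le m\le2\eta^{-1/\alpha}$. Hence
$$v\le Ld^{\alpha/2}\eta,\qquad KM\le2^d\eta^2T,\qquad T/M\le\eta^{d/\alpha}T\le\eta T,$$
where the last inequality uses $d\ge1\ge\alpha$. It follows that $A=O(\log T)$ and
$$1\le W\le\big(4\sqrt{2^{d+1}A}+2Ld^{\alpha/2}\big)\Gamma_T,\qquad F\le(2^d+3A)\Gamma_T .$$
Also $J=O(\log T)$, and $AJ=O(\Gamma_T)$ because $\Gamma_T\ge\sqrt T$. Substituting into Theorem 1 gives the high probability bounds. The event $G^c$ adds at most $CT\delta=C$ to each expectation. ∎

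The same run of the algorithm also has small Pareto regret.

**Corollary 1.** Under the conditions of Theorem 2, $\mathrm E[\mathrm{PR}(T)]=O(\Gamma_T\log^{3/2}T)$.

*Proof.* If $z>\Delta^1_t$, then $\mu^1_{a_t}(x_t)+z$ exceeds the dominant expected reward of every arm. The Pareto gap of $a_t$ is therefore at most $\Delta^1_t$, and $\mathrm{PR}(T)\le\mathrm{Reg}^1(T)$. ∎

Thus the conflict in the bounds of [1], between an order optimal Pareto regret and a sublinear non-dominant regret, is not inherent in the problem.

**Remark 2.** Theorem 1 covers every prefix of the horizon. Restarting SA-MAB on epochs of doubling length therefore gives the expected regret bounds of Theorem 2 without knowledge of $T$.

## VI. Lower Bounds

All instances in this section satisfy Assumption 1, have expected rewards in $[0,1]$, and have independent standard Gaussian noise. The learner may be randomized and may know $T$. The constants $c>0$ and $T_0$ depend only on $L$, $\alpha$ and $d$.

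First, Theorem 2 is optimal in $T$ and $K$ up to logarithmic factors, in each objective separately. This is the known single-objective lower bound (see [2]–[4], [6]). We include a proof in our notation for completeness.

**Proposition 1.** Let $T\ge\max(K,T_0)$ and $i\in\{1,2\}$. For every learner, there are an instance and a fixed context sequence with $\mathrm E[\mathrm{Reg}^i(T)]\ge c\,\Gamma_T$.

*Proof.* See Appendix B. ∎

Next, we show that the cancellation in (3) is necessary. Let $\mathrm{Reg}^2_+(T):=\sum_{t\le T}\max(\Delta^2_t,0)$. The following result is a contextual analogue of the $T^{2/3}$ lower bound in [9].

**Theorem 3.** Let $K=2$ and $T\ge T_0$. For every learner, there are an instance and a fixed context sequence with
$$\mathrm E[\mathrm{Reg}^1(T)]+\mathrm E[\mathrm{Reg}^2_+(T)]\ge c\,T^{\frac{2\alpha+d}{3\alpha+d}} .$$

*Proof.* See Appendix B. ∎

We now return to the signed regret, and call the contexts *reactive* if $x_t$ may depend on $a_1,\dots,a_{t-1}$. Reactive contexts can leave a cell before an audit there is finished. The next theorem shows that no other method overcomes this difficulty.

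**Theorem 4.** Let $K=2$ and $T\ge T_0$. There is a deterministic reactive context rule such that, for every learner, some instance satisfies
$$\max_{i\in\{1,2\}}\mathrm E[\mathrm{Reg}^i(T)]\ge c\,\frac{T^{\frac{2\alpha+d}{3\alpha+d}}}{\log^2T}.$$

*Proof.* See Appendix C. ∎

**Remark 3.** MOC-MAB matches Theorems 3 and 4 up to logarithmic factors. Its analysis in [1] sums nonnegative per-round bounds along each sample path on a confidence event, so it also bounds $\mathrm{Reg}^2_+$. That event has the form (G1), and the proof of (G1) in Appendix A is valid for reactive contexts. The minimax exponent of the 2D regret is therefore $\frac{\alpha+d}{2\alpha+d}$ for fixed contexts and $\frac{2\alpha+d}{3\alpha+d}$ for reactive contexts.

## VII. Extensions

### A. Periodically Changing Rewards

In [1, Sec. VI-A], rewards with a known period $T_s$ are handled by appending $(t\bmod T_s)/T_s$ to the context. Suppose that Assumption 1 holds on the extended context set with exponent $\hat\alpha$.

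**Corollary 2.** For fixed $K$, SA-MAB run on the extended contexts has expected regret $\tilde O\big(T^{(\hat\alpha+d+1)/(2\hat\alpha+d+1)}\big)$ in both objectives.

*Proof.* The extended context sequence is fixed in advance, so Theorem 2 applies in dimension $d+1$. ∎

The corresponding exponent in [1] is $(2\hat\alpha+d+1)/(3\hat\alpha+d+1)$.

### B. More Than Two Objectives

With more objectives, each $\mathrm{Reg}^i$ is measured against a lexicographically optimal arm. Achieving sublinear regret in all of them was left open in [1, Sec. VI-B]. The difficulty of recognizing exact ties, discussed in [9], makes this impossible.

**Theorem 5.** With three objectives and two arms, there are two instances satisfying Assumption 1 and one infinite context sequence such that, for every learner and every $T$,
$$\max\big\{\mathrm E_{0}[\mathrm{Reg}^2(T)],\ \mathrm E_{1}[\mathrm{Reg}^3(T)]\big\}\ge T/3 .$$
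Here $\mathrm E_0$ and $\mathrm E_1$ denote expectations under the two instances.

*Proof.* Let $c_0:=\min(L,1)/2$, and let $x^{(1)}$ be the first coordinate of $x$. The noise is independent standard Gaussian. In both instances, arm $a$ has mean vector $(\frac12,0,1)$. Arm $b$ has mean vector $(\frac12,1,0)$ in instance 0, and $(\frac12-c_0(x^{(1)})^\alpha,1,0)$ in instance 1. Take $x_t=(t^{-1/\alpha},0,\dots,0)$.

Let $N$ be the number of selections of $b$. In instance 0, arm $b$ is always optimal and $\mathrm{Reg}^2(T)=T-N$. In instance 1, arm $a$ is always optimal and $\mathrm{Reg}^3(T)=N$.

The Kullback–Leibler (KL) divergence between the two laws of the history is at most $\sum_tc_0^2/(2t^2)\le\pi^2/48$. By Pinsker's inequality, their total variation distance is less than $1/3$. Hence $\mathrm E_0[T-N]+\mathrm E_1[N]\ge2T/3$. ∎

## VIII. Conclusion

We showed that both objectives of CMAB-DO can be learned at the minimax rate of a single objective, up to logarithmic factors. The earlier exponent remains optimal when contexts are reactive or when only positive losses are counted, and three objectives force linear regret. Our results are theoretical, and we have not optimized the constants. Whether the logarithmic factors in Theorem 2 can be removed remains open.

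## Appendix A: Proof of Lemma 1

*Statement (G1).* Fix $i,a,p$ and $n\le T$. Let $B_t$ indicate that $t$ is one of the first $n$ rounds with $(a_t,p_t)=(a,p)$. It is a function of $a_{1:t}$ and $x_{1:t}$. Successive conditioning gives
$$\mathrm E\exp\Big(\sum_{t\le T}B_t\big(\beta\kappa^i_t-\beta^2/2\big)\Big)\le1.$$
Since $\sum_tB_t\le n$, we get $\mathrm E\exp(\beta\sum_tB_t\kappa^i_t)\le e^{n\beta^2/2}$. The Chernoff bound yields
$$\Pr\Big(\Big|\sum_tB_t\kappa^i_t\Big|>\sqrt{2nA}\Big)\le2e^{-A}.$$
Outside this event, the average noise in $\hat\mu^i_{a,p}$ has absolute value at most $u_{a,p}$ whenever $N_{a,p}=n$. The average of the corresponding expected rewards is within $v$ of $\mu^i_a(x)$ for every $x\in p$. By a union bound, (G1) fails with probability at most $4KMTe^{-A}$.

*Statements (G2)–(G4).* Let $\mathcal F_s$ be generated by everything that happens before $\xi_s$ is drawn, and let $\mathcal F_{T+1}$ be generated by the whole history. Then $I_s$ and $\Delta^1_s$ are $\mathcal F_s$-measurable. The variables $X_s$, $Y_{s,t}$ and $Z_s$ are $\mathcal F_{s+1}$-measurable. For $Y_{s,t}$ this holds because $\rho_{s,t}$ is deterministic.

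Since $\xi_s$ is uniform on $(0,h]$ and independent of $\mathcal F_s$,
$$
\begin{aligned}
\mathrm E[X_s\mid\mathcal F_s]&\le I_s\Delta^1_s/h,\\
\mathrm E[Y_{s,t}\mid\mathcal F_s]&\ge I_s\big(\min(\Delta^1_s/2,h)-2v-\epsilon-\rho_{s,t}\big)/h,\\
\mathrm E[Z_s\mid\mathcal F_s]&\le\frac1h\int_\epsilon^\infty\frac{\epsilon^2}{z^2}\,dz=\frac\epsilon h=\frac AT .
\end{aligned}
$$
For each of the at most $T^2$ deterministic intervals $\{t_0,\dots,t\}$, apply inequality (5) of Appendix D to $(X_s)_s$ and inequality (6) to $(Y_{s,t})_s$. This gives (G2) and (G3). Applying (5) to $(Z_s)_{s\le T}$ gives (G4).

The total failure probability is at most $(4KMT+2T^2+1)e^{-A}\le7KMT^2e^{-A}=\delta$. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 3

*Common construction.* Given $m$, let $z_1,\dots,z_M$ be the centers of the $M=m^d$ cells, and put
$$\theta:=\tfrac12\min(L,1)\,m^{-\alpha}.$$
Any values $\theta_1,\dots,\theta_M\in[-\theta,\theta]$ satisfy $|\theta_j-\theta_l|\le L\|z_j-z_l\|^\alpha$. Let $f(x)$ be $\min_j(\theta_j+L\|x-z_j\|^\alpha)$ clipped to $[-\theta,\theta]$. Then $f(z_j)=\theta_j$, and $\frac12+f$ is an expected reward function with values in $[0,1]$ that satisfies Assumption 1. It therefore suffices to specify expected rewards at the centers.

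In this appendix, the context sequence starts with $M$ blocks of $n:=\lfloor T/M\rfloor$ rounds, and block $j$ has context $z_j$. For large $T$, both choices of $m$ below give $M\le T$, and so $nM\ge T/2$. The remaining rounds have context $z_M$. They contribute nonnegative amounts to the regrets considered here.

*Proof of Proposition 1.* Take $m=\lceil(T/K)^{1/(2\alpha+d)}\rceil$, so that $n\theta^2\le K/4$. Give all arms mean $\frac12$ in the objective other than $i$. At each $z_j$, choose a good arm independently and uniformly. In objective $i$, the good arm has mean $\frac12+\theta$ and the other arms have mean $\frac12$.

Fix $j$ and the good arms at the other centers. Let $N_b$ count the selections of $b$ in block $j$. Let $\mathrm E_b$ refer to the instance where $b$ is good at $z_j$, and $\mathrm E_0$ to the instance with no good arm there. The KL divergence between the histories through block $j$ is $\theta^2\mathrm E_0[N_b]/2$. By the inequalities of Pinsker and Jensen,
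$$\frac1K\sum_b\mathrm E_b[N_b]\le\frac nK+\frac{n\theta}2\sqrt{\frac nK}\le\frac{3n}4 .$$
The average regret is thus at least $Mn\theta/4\ge\theta T/8\ge c\,\Gamma_T$. ∎

*Proof of Theorem 3.* Take $m=\lceil T^{1/(3\alpha+d)}\rceil$, and let the two arms have mean vectors
$$\boldsymbol\mu_a(z_j)=(\tfrac12,1),\qquad\boldsymbol\mu_b(z_j)=(\tfrac12+\theta_j,0). \tag{4}$$
Draw the $\theta_j$ independently and uniformly from $\{0,\theta\}$. Put $k:=\lfloor\theta^{-2}\rfloor$. Since $k=\Theta(m^{2\alpha})$ and $n=\Theta(m^{3\alpha})$, we have $k\le n/2$ for large $T$.

Fix $j$ and all $\theta_l$ with $l\ne j$. Let $E_j$ be the event that $b$ is selected at least $k$ times in block $j$. This event depends on $\theta_j$ only through the first $k$ dominant rewards of $b$ in that block. By Pinsker's inequality, its probabilities under the two values of $\theta_j$ differ by at most $\sqrt{k\theta^2/4}\le1/2$. Hence
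$$\Pr(E_j\mid\theta_j=0)+\Pr(E_j^c\mid\theta_j=\theta)\ge\tfrac12 .$$

If $\theta_j=0$ and $E_j$ occurs, the block adds at least $k$ to $\mathrm{Reg}^2_+$. If $\theta_j=\theta$ and $E_j^c$ occurs, it adds at least $\theta n/2$ to $\mathrm{Reg}^1$. The average of $\mathrm{Reg}^1(T)+\mathrm{Reg}^2_+(T)$ is therefore at least
$$\frac M4\min(k,\theta n/2)=\Omega(m^{2\alpha+d})=\Omega\big(T^{\frac{2\alpha+d}{3\alpha+d}}\big).\qquad∎$$

## Appendix C: Proof of Theorem 4

We use the centers and the value $\theta$ from Appendix B, with $m=\lceil T^{1/(3\alpha+d)}\rceil$ and the arms in (4). Set
$$D:=\lceil\log_2(12T)\rceil,\qquad k:=\Big\lfloor\frac1{4D\theta^2}\Big\rfloor,\qquad\gamma:=\frac\theta{D^2}.$$
For large $T$, we have $k\ge1/(8D\theta^2)$, $Mk\le T/2$ and $M2^{-D}\le1/12$.

The context rule starts at $z_1$. For $j<M$, it moves from $z_j$ to $z_{j+1}$ once $b$ has been selected $k$ times at $z_j$. After reaching $z_M$, it stays there.

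*Step 1: Two priors with equal moments.* Let $y_r:=\frac\theta2(\cos(r\pi/D)-1)\in[-\theta,0]$ for $r=0,\dots,D$, and define the Lagrange weights
$$\ell_r:=\prod_{r'\ne r}\frac{\gamma-y_{r'}}{y_r-y_{r'}}.$$
Every polynomial $P$ of degree at most $D$ satisfies $P(\gamma)=\sum_r\ell_rP(y_r)$. In particular, $\sum_r\ell_r=1$. Since $\gamma>y_0>\dots>y_D$, the sign of $\ell_r$ is $(-1)^r$.

Let $Q_D$ be the Chebyshev polynomial of the first kind of degree $D$. The polynomial $P(y)=Q_D(1+2y/\theta)$ has $P(y_r)=(-1)^r$. Therefore
$$\sum_r|\ell_r|=Q_D(1+2/D^2)\le Q_D(\cosh(2/D))=\cosh2<4 .$$
It follows that $\sigma:=\sum_r\max(\ell_r,0)=1+\sum_r\max(-\ell_r,0)$ is less than $5/2$.

Let $\nu_0$ put mass $\max(\ell_r,0)/\sigma$ at each $y_r$. Let $\nu_1$ put mass $\max(-\ell_r,0)/\sigma$ at each $y_r$, and mass $1/\sigma>2/5$ at $\gamma$. These are probability measures on $[-\theta,\theta]$ whose moments agree up to order $D$. Let $\Pr_0$ and $\Pr_1$ denote the laws under which the $\theta_j$ are drawn independently from $\nu_0$ and $\nu_1$, respectively.

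*Step 2: The priors are hard to distinguish.* For each $j$, generate in advance a row $U_j$ of $k$ independent $\mathcal N(\theta_j,1)$ variables, and let $S_j$ be its sum. For $l\le k$, the $l$th selection of $b$ at $z_j$ returns the dominant reward $\frac12+U_{j,l}$. Let $\omega$ collect all other noise and the learner's randomization. It is independent of $(\theta_j,U_j)_{j\le M}$. Until $b$ has been selected $Mk$ times, the interaction is a function of the table $U$ and of $\omega$.

Given $\theta_j=y$, row $j$ has density $\Lambda_y=\exp(yS_j-ky^2/2)$ with respect to the standard Gaussian measure on $\mathbb R^k$. Under that measure, $\mathrm E[\Lambda_y\Lambda_{y'}]=e^{kyy'}$. Let $\tau$ be the total variation distance between the two marginal laws of a row. By the Cauchy–Schwarz inequality and the power series of the exponential,
$$
4\tau^2\le\mathrm E\Big[\Big(\int\Lambda_y\,d(\nu_1-\nu_0)(y)\Big)^2\Big]
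=\sum_{r>D}\frac{k^r}{r!}\Big(\int y^r\,d(\nu_1-\nu_0)(y)\Big)^2
\le4\sum_{r>D}(k\theta^2)^r\le4\cdot4^{-D}.
$$
So $\tau\le2^{-D}$. The rows are independent, and hence the two laws of $(U,\omega)$ are within total variation distance $M2^{-D}\le1/12$.

*Step 3: A learner that selects $b$ often.* Let $E$ be the event that $b$ is selected fewer than $Mk$ times in the $T$ rounds. It is determined by $(U,\omega)$. Under $\Pr_0$, every $\theta_j\le0$, so arm $a$ is always optimal and $\mathrm{Reg}^2(T)$ equals the number of selections of $b$. If $\Pr_0(E)<1/2$, then
$$\mathrm E_0[\mathrm{Reg}^2(T)]\ge\frac{Mk}2\ge\frac M{16D\theta^2}.$$

*Step 4: A learner that selects $b$ rarely.* Suppose instead that $\Pr_0(E)\ge1/2$. Then $\Pr_1(E)\ge5/12$ by Step 2. Let $E'$ be the event that $|S_j|\le1/\theta$ for all $j$. Given $\theta_j$, the sum $S_j$ is Gaussian with variance $k$ and with mean at most $1/(4\theta)$ in absolute value. Hence
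$$\Pr{}_1(|S_j|>1/\theta)\le2\exp\Big(-\frac9{32k\theta^2}\Big)\le2e^{-9D/8}\le2\cdot2^{-D}.$$
By a union bound, $\Pr_1(E\cap E')\ge5/12-1/6=1/4$.

On $E'$, every row satisfies $e^{-9/8}\le\Lambda_y\le e$ for all $|y|\le\theta$. Bayes' rule then gives
$$\Pr{}_1(\theta_j=\gamma\mid U,\omega)\ge\tfrac25e^{-17/8}>\tfrac1{25}\qquad\text{on }E' .$$

Let $V_j$ be the number of selections of $a$ at $z_j$. Each of them costs $\gamma$ in the dominant objective when $\theta_j=\gamma$. The variable $V_j\mathbf 1_{E\cap E'}$ is determined by $(U,\omega)$, and $\sum_jV_j\ge T-Mk\ge T/2$ on $E$. Conditioning on $(U,\omega)$, we obtain
$$\mathrm E_1[\mathrm{Reg}^1(T)]\ge\gamma\sum_j\mathrm E_1\big[V_j\mathbf 1_{E\cap E'}\mathbf 1\{\theta_j=\gamma\}\big]\ge\frac\gamma{25}\cdot\frac T2\cdot\frac14=\frac{\theta T}{200D^2}.$$

Both $M/\theta^2$ and $\theta T$ are of order $T^{(2\alpha+d)/(3\alpha+d)}$, and $D=O(\log T)$. In either case, the claimed bound holds on average over a prior, and therefore for some instance. ∎

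## Appendix D: Concentration Inequality

We use the following standard martingale form of the Chernoff bound. Let $V_s\in[0,1]$ be $\mathcal F_{s+1}$-measurable, and let $q_s:=\mathrm E[V_s\mid\mathcal F_s]$. For sums over a deterministic interval, each of the inequalities
$$\sum_sV_s\le2\sum_sq_s+A, \tag{5}$$
$$\sum_sq_s\le2\sum_sV_s+2A \tag{6}$$
holds with probability at least $1-e^{-A}$.

Indeed, convexity gives
$$\mathrm E[e^{V_s}\mid\mathcal F_s]\le1+(e-1)q_s\le e^{2q_s},\qquad \mathrm E[e^{-V_s}\mid\mathcal F_s]\le1-(1-e^{-1})q_s\le e^{-q_s/2}.$$
Thus $\exp\sum_s(V_s-2q_s)$ and $\exp\sum_s(q_s/2-V_s)$ have expectation at most one. Markov's inequality gives (5) and (6).

## References

[1] C. Tekin and E. Turğay, "Multi-objective contextual multi-armed bandit with a dominant objective," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1708.05655.

[2] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.

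[3] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[4] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[5] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, 2002.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[7] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. IJCNN*, 2013.

[8] E. Turğay, D. Öner, and C. Tekin, "Multi-objective contextual bandit problem with similarity information," in *Proc. AISTATS*, 2018.

[9] A. Hüyük and C. Tekin, "Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives," *Mach. Learn.*, vol. 110, 2021. Earlier version: arXiv:1907.11605.

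[10] B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang, "Multiobjective Lipschitz bandits under lexicographic ordering," in *Proc. AAAI*, 2024.

[11] B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang, "Lexicographic Lipschitz bandits: New algorithms and a lower bound," *J. Mach. Learn. Res.*, vol. 26, no. 223, 2025.

[12] B. Xue, Y. Wan, Z. Lu, and Q. Zhang, "Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits," in *Proc. AAAI*, 2026. arXiv:2511.05802.

[13] B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu, "Efficient online lexicographic generalized low-rank matrix bandits," arXiv:2608.04324, 2026.

[14] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024. arXiv:2310.18955.

[15] W. Kong, G. Valiant, and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," in *Proc. AISTATS*, 2020. arXiv:1912.06111.

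[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[17] O. Goldreich, *Introduction to Property Testing*. Cambridge University Press, 2017.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[19] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Ann. Statist.*, vol. 30, no. 2, pp. 498–527, 2002.
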